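# Limits of the Reduction Principle in Asymmetric Ordered Search

Claude

*Autonomous unpublished manuscript*

**Abstract.** An agent searches options with binary rewards and receives an independent signal at each inspection. When the ranges of reservation values overlap, Sato and Shirakawa (2026) show that one information structure induces every feasible search behavior and, under symmetry, every feasible pair of search and choice behaviors. We keep the overlap assumption and determine how much of the second result survives without symmetry. A designer who earns sales commissions, and who can break the agent's ties, prepares a menu of information structures before learning the commissions. Let $\rho$ be the ratio of the lowest to the highest no-information reservation value. We find the exact worst-case share of optimal revenue that one structure secures, which lies between $0.92\sqrt\rho$ and $\sqrt\rho$. For $k$ structures, the share is $\rho^{1/(2k)}$ up to a factor of four. As search costs become small relative to prior means, one half is a sharp threshold: a menu of size logarithmic in $1/\rho$ comes close to it, whereas exceeding it can require a menu of size exponential in the number of options. Under price competition, we give a duopoly in which arbitrarily small asymmetry removes a fixed neighborhood of an equilibrium pair.

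**Keywords:** Ordered search, information design, approximation, price competition.

## 1 Introduction

A platform that decides what its product pages reveal influences both which pages a consumer visits and which product she buys. One would expect the best design to depend on what the platform is paid for. Sato and Shirakawa (2026), henceforth SS, show that it need not. They study Weitzman's (1979) model with binary rewards, noisy inspections and overlapping ranges of reservation values, and they establish a *reduction principle*: one information structure induces every feasible vector of inspection probabilities. If all options have the same prior mean net of search cost, that structure also induces every feasible pair of inspection and purchase probabilities, and price competition leaves the set of pairs unchanged.

This paper asks how far the results on purchases extend beyond symmetry. We retain the other assumptions of SS. Exact reduction for pairs turns out to fail in every asymmetric market, so the question is quantitative. We let a designer prepare a menu of information structures, learn her sales commissions, and then choose from the menu. The *guarantee* of the menu is the share of optimal revenue that it secures for all commissions. Under symmetry, SS obtain a guarantee of one from a menu of size one.

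We measure symmetry by the ratio $\rho\in(0,1]$ of the lowest to the highest net prior mean, with the low reward normalized to zero. Theorem 1 solves the problem for one structure. At every $\rho$, the best guarantee in the worst market is the root of an explicit cubic, and it is close to $\sqrt\rho$. The structure of SS guarantees only $\rho$ in the worst case. Theorem 2 shows that the answer for $k$ structures is $\rho^{1/(2k)}$, up to a factor of four.

Theorem 3 shows where small menus stop working. There are markets with $n$ options and small search costs in which $O(\log n)$ structures guarantee $1/2-\varepsilon$, but $e^{\Omega(n)}$ structures are needed to guarantee $1/2+\varepsilon$. In those same markets, one structure induces every feasible search behavior.

The welfare conclusion of SS also depends on symmetry. Their designer can always reach her optimum while giving the consumer her lowest possible payoff. We construct an asymmetric market in which every design earning half of the optimal commissions gives the consumer almost her highest possible payoff.

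Finally, we consider price competition. The guarantee in Theorem 1 tends to one as $\rho\to1$, but the set of equilibrium pairs has no such continuity. Theorem 4 exhibits a duopoly in which an arbitrarily small asymmetry removes a fixed neighborhood of an equilibrium pair, across all information structures and all mixed equilibria. It also shows that prices can lengthen search by an unbounded factor.

### 1.1 Related Literature

The closest paper is SS, whose results on choice and prices assume $\rho=1$. Our constructions use their three-point distributions, with the common reservation value lowered to a level that some options must exceed. We also use the description of optimal search by effective values, due to Kleinberg, Waggoner and Weyl (2016), Armstrong (2017), and Choi, Dai and Kim (2018).

The idea of pooling many alternatives at one posterior mean, so that tie-breaking can steer the selection, also appears in the Single Mean policies of Banerjee, Munagala, Shen and Wang (2024); see also Bai, Munagala, Shen and Zhu (2025). Those papers have no inspection costs, and they evaluate one possibly randomized policy against symmetric fairness objectives. Our objectives may favor any set of options, and our main concern is the number of structures required.

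Within Bayesian persuasion (Kamenica and Gentzkow, 2011), Dughmi and Xu (2016) study approximately optimal signals, and Gradwohl, Hahn, Hoefer and Smorodinsky (2020) bound the loss from limiting the number of messages. We place no limit on messages. Au and Whitmeyer (2023) and Ding, Feng, Ho, Tang and Xu (2023) let competing sellers design what inspection reveals, while Du, Fu, Qin and Wang (2026) study information provided before inspection. To our knowledge, the bounds below are the first on the reduction principle for choice in asymmetric ordered search.

Section 2 sets up the model and Section 3 states the main results. Section 4 treats search-choice pairs and prices, and Section 5 concludes. Appendices A to D contain the proofs.

## 2 Model

There are $n\ge2$ boxes and a risk-neutral agent, Pandora. Box $i$ holds reward $1$ with probability $\mu_i\in(0,1)$ and reward $0$ otherwise. Opening it costs $c_i\in(0,\mu_i)$ and reveals a posterior mean $y_i$. An *information structure* is a profile $F=(F_1,\dots,F_n)$ of distributions on $[0,1]$, where $F_i$ has mean $\mu_i$. The variables $y_i\sim F_i$ are independent. Pandora opens boxes sequentially and must eventually choose an opened box. This is the model of SS after an affine normalization of payoffs.

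Define
$$
a_i=\mu_i-c_i,\qquad a=\max_i a_i,\qquad \rho=\frac{\min_i a_i}{a},\qquad \delta=\max_i\frac{c_i}{\mu_i}.
$$
SS write $\underline z_i$ and $\underline z$ for $a_i$ and $a$. Their symmetry condition is $\rho=1$. Every *market* in this paper, including each example, satisfies their overlap assumption.

**Assumption 1.** $a_i/\mu_i\ge a$ for all $i$. Equivalently, $a\le1-\delta$.

An information structure and an optimal strategy induce a pair $(v,d)$, where $v_i$ is the probability that box $i$ is opened and $d_i$ is the probability that it is chosen. Such a pair is *feasible*. For commissions $s\in\mathbb R^n_+$, let $R_F(s)$ be the supremum of $s\cdot d$ over Pandora's optimal strategies under $F$. Thus ties are broken in the designer's favor, as in SS. Let $R^*(s)=\sup_FR_F(s)$.

A *menu* is a finite set $\mathcal M$ of information structures, which may depend on the market. It *guarantees* $\gamma$ if
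$$
\max_{F\in\mathcal M}R_F(s)\ge\gamma R^*(s)\qquad\text{for all }s\in\mathbb R^n_+ .
$$
A menu that induces all feasible choice behaviors guarantees one.

### 2.1 Pandora's Rule

The *reservation value* $z_i$ solves $\mathbb E(y_i-z_i)^+=c_i$. The *effective value* is $w_i=\min\{y_i,z_i\}$. Hence $\mathbb Ew_i=a_i\le z_i<1$. For a set $T$ of boxes, write $W_T=\max_{i\in T}w_i$ and $d(T)=\sum_{i\in T}d_i$. Let $W=\max_iw_i$.

We use the following standard facts (Weitzman, 1979; Kleinberg et al., 2016). Up to null events, the optimal strategies are those that open boxes in descending order of $z_i$, stop when the best observed value exceeds all remaining reservation values, and choose a best observed box. Any tie may be broken either way. Under every optimal strategy, the chosen box has the highest effective value, and Pandora's expected payoff is $\mathbb EW$. The lowest possible payoff is therefore $a$, which she obtains under no information.

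## 3 Revenue Guarantees

Our positive results use a one-parameter family of structures. For $t\ge0$, let
$$
\beta_i(t)=\begin{cases}\dfrac{1-\mu_i}{1-t}&\text{if }t<a_i,\\[1ex] 1&\text{if }t\ge a_i,\end{cases}
\qquad\qquad B(t)=\prod_i\beta_i(t).
$$
These functions are positive, nondecreasing and right-continuous, and $B(a)=1$.

For $\tau\in[\rho a,a]$, the *floor structure* $F^\tau$ is defined as follows.

- If $a_i>\tau$, then $y_i=\tau$ with probability $\beta_i(\tau)$, and $y_i=1$ otherwise. Here $z_i>\tau$.
- If $a_i\le\tau$, then $y_i=1$ with probability $c_i/(1-\tau)$, $y_i=0$ with probability $1-a_i/\tau$, and $y_i=\tau$ otherwise. Here $z_i=\tau$.

Both distributions have mean $\mu_i$. The second is well defined because $\tau\le a_i/\mu_i$. The structure of SS is $F^a$.

Under $F^\tau$, Pandora first opens the boxes with $a_i>\tau$. With probability $B(\tau)$ they all show $\tau$, and the designer can then direct the rest of the search. A lower floor is reached less often. Once it is reached, however, a weak box is acceptable with a higher probability $a_i/\tau$.

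Let $\gamma(\rho)$ be the solution in $(0,1]$ of
$$
\gamma^2=\rho\,\bigl[1-\gamma(1-\gamma)^2\bigr]. \tag{1}
$$
It exists and is unique because (1) reads $1/\rho=\gamma^{-2}-\gamma^{-1}+2-\gamma$, whose right side decreases strictly from $\infty$ to $1$. Since $\gamma(1-\gamma)^2\le4/27$, we have $0.92\sqrt\rho\le\gamma(\rho)\le\sqrt\rho$.

**Theorem 1.** *In every market, some floor structure guarantees $\gamma(\rho)$. Conversely, for every $\rho\in(0,1)$ and $\varepsilon>0$, there is a market with ratio $\rho$ in which no single information structure guarantees $\gamma(\rho)+\varepsilon$.*

To see where the square root comes from, suppose that a weak box faces many strong ones, and that a low floor is reached with probability $\gamma$. With the low floor, the designer can deliver demand $\gamma$ to a strong box that could have had demand one. With the high floor, she can deliver demand $\rho$ to a weak box that could have had about $\gamma$. The two shares are equal when $\gamma^2\approx\rho$. The correction in (1) arises because a tailored design also lets the weak box win some sales against the high realization of a strong rival.

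The converse covers all information structures. Its basis is Lemma 4, which shows that any structure treats all but a bounded number of boxes approximately as a floor structure would, at best. If many boxes had a substantial chance of exceeding some level, search would almost never reach that level.

### 3.1 Menus

**Theorem 2.** *In every market and for every $k\ge1$, some menu of at most $k$ floor structures guarantees*
$$
\frac{\rho^{1/(2k)}}{2+2\sqrt\delta}.
$$
*Conversely, for every $k\ge1$, $\rho\in(0,1)$ and $\varepsilon>0$, there is a market with ratio $\rho$ in which no menu of $k$ information structures guarantees $\rho^{1/(2k)}+\varepsilon$.*

Because $\delta<1$, the two bounds differ by less than a factor of four. Neither depends on the number of boxes. The markets in the converse have identical priors, so heterogeneous search costs alone produce the loss. The examples for Theorems 1 and 2 use values of $\delta$ close to one.

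The main step is to show that the best floor structure earns at least $R^*(s)/(2+2\sqrt\delta)$. A general design can sell different boxes at many different levels of effective value, and bounding each level separately would lose a factor that grows with their number. We instead extract one random floor from the design by a stopping rule. A supermartingale then compares the distribution of this floor with $B$.

### 3.2 The Threshold at One Half

For small $\delta$ and large $k$, Theorem 2 gives a guarantee close to one half. No menu of subexponential size can improve on this constant in general.

**Theorem 3.** *For every $\varepsilon\in(0,1/2)$ there is $\kappa>0$ such that, for all sufficiently large $n$ and every $\delta\in(0,1)$, some market with $n$ boxes, cost parameter $\delta$ and $\rho\ge1/n$ has the following property: every menu that guarantees $1/2+\varepsilon$ has at least $e^{\kappa n}$ members. If $\delta\le\varepsilon^2$, then $\lceil(\ln n)/(2\varepsilon)\rceil$ floor structures guarantee $1/2-\varepsilon$ in the same market.*

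The market has one strong box and many identical weak boxes, a small fraction of which pay a commission. A tailored design has two nearly equal sources of revenue. It discloses the paying boxes, which then occasionally win before the strong box is opened. It also directs Pandora to a paying box when the strong box disappoints. A design that discloses too many weak boxes loses the second source, because a non-paying box almost always ends the search first. To collect both, a structure must single out a substantial part of the paying set, and a subexponential menu cannot do this for every such set.

### 3.3 Welfare

The structure $F^a$ minimizes Pandora's payoff. In asymmetric markets, a designer who earns commissions may have good reason to avoid all such structures.

**Proposition 1.**

*(i) In every market, $F^a$ guarantees $\rho$. For every $\rho\in(0,1)$ and $\varepsilon>0$, there are a three-box market with ratio $\rho$ and commissions $s\neq0$ such that every structure minimizing Pandora's payoff earns at most $(\rho+\varepsilon)R^*(s)$.*

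*(ii) For every $\varepsilon>0$, there are a market and commissions $s$ such that Pandora's payoff is at most $\varepsilon$ under no information, but at least $1-\varepsilon$ under every $F$ with $R_F(s)\ge R^*(s)/2$.*

In (ii), the only paying box is very weak. To sell it, the designer must reveal when its rivals are bad, and in doing so she reveals when one of them is good.

## 4 Extensions

### 4.1 Search and Choice Together

We now return to the pairs $(v,d)$ studied by SS and allow click fees $r\in\mathbb R^n_+$ in addition to commissions.

**Proposition 2.**

*(i) In any market, a single information structure induces all feasible pairs if and only if $\rho=1$.*

*(ii) For all $r,s\in\mathbb R^n_+$, the menu constructed for Theorem 2 earns at least the share $\rho^{1/(2k)}/(3+2\sqrt\delta)$ of the supremum of $r\cdot v+s\cdot d$ over feasible pairs.*

The "if" part of (i) is Theorem 2 of SS. Our impossibility results continue to apply because $r=0$ is allowed. Thus $\rho^{1/(2k)}$ is also the worst-case guarantee for pairs, up to a factor of five.

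### 4.2 Price Competition

Suppose that each box belongs to a seller with zero production cost. Given $F$, sellers simultaneously post prices $t_i\ge0$, possibly at random and independently. Pandora observes the prices and follows her rule with values $y_i-t_i$, using any measurable tie-breaking. In an equilibrium, almost every price that a seller posts is a best response. An *equilibrium pair* is a pair $(v,d)$ induced by an equilibrium under some $F$.

Theorem 3 of SS states that equilibrium pairs and feasible pairs coincide when $\rho=1$. Both inclusions fail, even approximately, at ratios arbitrarily close to one.

**Theorem 4.**

*(i) Let $n=2$, $c_1=c_2=1/4$, $\mu_1=3/4$ and $\mu_2=3/4+\eta$, with $\eta\in[0,1/6]$. The pair $v^\circ=(1,1/2)$, $d^\circ=(1/2,1/2)$ is an equilibrium pair at $\eta=0$, and it is a limit of feasible pairs as $\eta\downarrow0$. For every $\eta>0$, however, each equilibrium pair differs from it by more than $10^{-4}$ in some coordinate.*

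*(ii) For every $\rho_0<1$ and $L>0$, there is a market with $\rho\ge\rho_0$ in which all feasible pairs have $\sum_iv_i\le2$, while an equilibrium in pure prices has $\sum_iv_i\ge L$.*

Under symmetry, zero prices sustain any tie-breaking rule. Once the sellers differ, the stronger one earns a positive profit, and near $(v^\circ,d^\circ)$ the two profits must be comparable. Seller 1 then raises its price until it is barely visited first, at which point seller 2 gains by undercutting. The argument depends only on the ratio of the profits, so the gap does not shrink with $\eta$. We have not optimized the constant.

In (ii), a strong seller prefers to serve only the consumers who receive its best signal, and the remaining consumers search a competitive fringe at length. The use of a buyer's signal to support a particular monopoly price follows Roesler and Szentes (2017).

## 5 Conclusion

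With binary rewards and overlapping reservation ranges, the reduction principle for choice survives asymmetry in an approximate form. In the worst case, one structure secures about $\sqrt\rho$ of optimal commissions, $k$ structures secure a share of order $\rho^{1/(2k)}$, and passing one half takes exponentially many.

Two quantitative questions remain. We do not know the exact worst-case guarantee for $k\ge2$. We also do not know whether the term $\sqrt\delta$ can be removed from Theorem 2, which would make one half the sharp threshold at every level of search costs.

## Appendix A: Proof of Theorem 1

We begin with four lemmas that are used throughout.

**Lemma 1.** *If $\Pr(w_i\le h)>0$, then $\Pr(w_i\le h)\le\beta_i(\mathbb E[w_i\mid w_i\le h])\le\beta_i(h)$. In particular, $\Pr(W\le h)\le B(h)$ for all $h\ge0$.*

*Proof.* Let $m=\mathbb E[w_i\mid w_i\le h]\le h$. If $m\ge a_i$, then $\beta_i(m)=1$. Otherwise $h<z_i$, so $y_i=w_i$ on the event $\{w_i\le h\}$. Hence $(1-m)\Pr(w_i\le h)\le\mathbb E(1-y_i)=1-\mu_i$. ∎

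With the convention $a_i/0=\infty$, define
$$
f_t(T)=1-\prod_{i\in T}\Bigl(1-\frac{a_i}{t}\Bigr)^+,\qquad T_\sigma=\{i:s_i>\sigma\},\qquad \Phi_t(s)=\int_0^\infty f_t(T_\sigma)\,d\sigma .
$$
Note that $s\cdot d=\int_0^\infty d(T_\sigma)\,d\sigma$.

**Lemma 2.** *The function $f_t(T)$ is nonincreasing in $t$, and $tf_t(T)$ is nondecreasing. The same holds for $\Phi_t(s)$. For $t>0$ and nonempty $T$,*
$$
\Pr(W_T\ge t)\le\mathbb E\min\{1,W_T/t\}\le f_t(T).
$$

*Proof.* A product of nonnegative, nonincreasing convex functions is convex. Hence $u\mapsto1-\prod_{i\in T}(1-a_iu)^+$ is nondecreasing, concave and zero at $u=0$. This gives both monotonicity claims. Next let $\xi_i=\min\{1,w_i/t\}$. Then $\max_{i\in T}\xi_i\le1-\prod_{i\in T}(1-\xi_i)$ and $\mathbb E\xi_i\le\min\{1,a_i/t\}$. Take expectations and use independence. ∎

**Lemma 3.** *For $\tau\in[\rho a,a]$, we have $R_{F^\tau}(s)\ge B(\tau)\Phi_\tau(s)$.*

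*Proof.* With probability $B(\tau)$, all boxes with $a_i>\tau$ show $\tau$. In that event, let Pandora go through all boxes in descending order of $s_i$, opening those still closed, and choose the first with $y_i\ge\tau$. Such a box exists, because a box with $a_i=a$ always qualifies. The strategy is optimal since every remaining reservation value equals $\tau$. Conditional on the event, the chosen box belongs to $T_\sigma$ with probability $f_\tau(T_\sigma)$. ∎

**Lemma 4.** *Fix $F$, $\eta\in(0,1)$ and $t_0\ge0$. Let*
$$
\tau=\min\{t\ge t_0:\Pr(W\le t)\ge\eta\},\qquad e_i=\Pr(w_i>\tau).
$$
*Then $\sum_ie_i\le\ln(1/\eta)$. For every optimal strategy and every nonempty $T$ with $a(T):=\sum_{i\in T}a_i\ge t_0$,*
$$
d(T)\le\eta+\sum_{i\in T}e_i+B(\tau)\min\{1,a(T)/\tau\}.
$$

*Proof.* The first claim follows from $\eta\le\prod_i(1-e_i)\le\exp(-\sum_ie_i)$.

A box in $T$ is chosen while $W>\tau$ with probability at most $\sum_{i\in T}e_i$. If $\tau=t_0$, the minimum in the statement equals one, and Lemma 1 finishes the proof. If $\tau>t_0$, then $\Pr(W<\tau)\le\eta$. Since $\mathbb E[w_i\mid w_i\le\tau]\le a_i$, we also have
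$$
\Pr(W=w_i=\tau)=\Pr(W\le\tau)\Pr(w_i=\tau\mid w_i\le\tau)\le B(\tau)\,a_i/\tau .
$$
The union of these events over $i\in T$ has probability at most $B(\tau)a(T)/\tau$, and also at most $B(\tau)$. ∎

When $t_0=0$, call box $i$ *exceptional* for $F$ if $e_i>\eta$. There are at most $\ln(1/\eta)/\eta$ exceptional boxes. Under every optimal strategy, each other box satisfies
$$
d_i\le2\eta+B(\tau)\min\{1,a_i/\tau\}. \tag{2}
$$

*Proof of Theorem 1.* Write $\gamma=\gamma(\rho)$. Equation (1) gives
$$
\rho/\gamma=\gamma+\rho(1-\gamma)^2. \tag{3}
$$

*Step 1: choice of the floor.* Let $\tau$ maximize $B(t)/t$ over $\{t\in[\rho a,a]:B(t)\ge\gamma\}$. This set is compact and contains $a$, and $B$ is upper semicontinuous, so a maximizer exists. Put $K=B(\tau)/\tau\ge1/a$. Then
$$
t\ge\rho a\ \text{ and }\ B(t)\ge\gamma\quad\Longrightarrow\quad B(t)\le Kt. \tag{4}
$$
For $t>a$, this holds because $Kt>1$.

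We will show that every feasible $d$ and every nonempty $T$ satisfy
$$
d(T)\le f_{\gamma/K}(T). \tag{5}
$$
Since $\gamma/K\le\tau$, Lemma 2 then gives $\gamma d(T)\le K\tau f_\tau(T)=B(\tau)f_\tau(T)$. Integrating over the sets $T_\sigma$ and applying Lemma 3 proves that $F^\tau$ guarantees $\gamma$.

Let $b=\max_{i\in T}a_i$. If $Kb\ge\gamma$, the right side of (5) is one. Assume therefore that $Kb<\gamma$. Then $\rho\le Kb<\gamma$, some box lies outside $T$, and (4) gives $B(b)<\gamma$. Let $H$ be the distribution function of $M=\max_{j\notin T}w_j$. By the definition of $b$,
$$
\prod_{j\notin T}\beta_j(t)\le B(\max\{t,b\})\qquad\text{for all }t\ge0. \tag{6}
$$

*Step 2: a bound on the chords of $H$.* Let $t^\circ=\rho/K$, so that $t^\circ\le\rho a\le b$. Take $0\le l\le t^\circ<h$, and put $u=H(l)$ and $\bar u=H(h)$. We claim that
$$
C:=u+\frac{t^\circ-l}{h-l}(\bar u-u)\le\frac\rho\gamma .
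$$
Lemma 1 and (6) give $u\le B(b)<\gamma$. If $\bar u<\gamma$, then $C<\gamma\le\rho/\gamma$.

Suppose that $\bar u\ge\gamma$, and let $h'=l+(h-l)(\bar u-u)/\bar u$. By independence, each $j\notin T$ satisfies
$$
\mathbb E[w_j\mid w_j\le h]=\mathbb E[w_j\mid M\le h]\le\mathbb E[M\mid M\le h]\le h'.
$$
Lemma 1 and (6) now give $\bar u\le B(\max\{h',b\})$. Since $B(b)<\gamma\le\bar u$, we must have $h'>b$, and (4) yields $\bar u\le Kh'$. Equivalently,
$$
K(h-l)\,\frac{\bar u-u}{\bar u}\ge\bar u-Kl .
$$
Using $0\le Kl\le\rho<\bar u\le1$, we obtain
$$
C\le u+\frac{\rho-Kl}{\bar u-Kl}\cdot\frac{(\bar u-u)^2}{\bar u}\le u+\rho\Bigl(1-\frac u{\bar u}\Bigr)^2\le u+\rho(1-u)^2 .
$$
The last expression is convex in $u\in[0,\gamma]$. By (3), its values at the endpoints are $\rho$ and $\rho/\gamma$. This proves the claim.

*Step 3: proof of (5).* Let $\hat H$ be the least concave majorant of $H$ on $[0,\infty)$. Step 2 shows that $\hat H(t^\circ)\le\rho/\gamma$. Since $\hat H(0)\ge0$ and $a_i\ge t^\circ$, concavity gives $\hat H(a_i)\le Ka_i/\gamma$. By Jensen's inequality, each $i\in T$ satisfies
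$$
\Pr(w_i\ge M)=\mathbb EH(w_i)\le Ka_i/\gamma .
$$
The functions $m\mapsto\Pr(w_i<m)$ are nonnegative and nondecreasing. Chebyshev's association inequality, applied repeatedly, therefore gives
$$
1-d(T)\ge\Pr(W_T<M)=\mathbb E\prod_{i\in T}\Pr(w_i<M\mid M)\ge\prod_{i\in T}\Bigl(1-\frac{Ka_i}\gamma\Bigr).
$$
This is (5).

*Step 4: the converse.* Let $\rho<1$, so that $\gamma<1$. For a large integer $m$, set $a=m^{-2}$ and take the following boxes:

- box 1, with $\mu_1=1-\gamma$ and $a_1=a$;
- box 2, with $\mu_2=\rho(1-\gamma)$ and $a_2=\rho a$;
- $m$ further boxes, each with $\mu_i=2a$ and $a_i=a$.

For large $m$, all costs are positive and Assumption 1 holds. Under no information, any one of the further boxes can be given demand one.

Under full information, the further boxes have reservation value $1/2$, and boxes 1 and 2 both have reservation value $a/(1-\gamma)$. Pandora can open the further boxes, then box 2, then box 1, and choose box 2 if all rewards are zero. This gives
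$$
d_2=(1-2a)^m\bigl[\mu_2+(1-\mu_2)\gamma\bigr]\longrightarrow\gamma+\rho(1-\gamma)^2=\rho/\gamma\qquad(m\to\infty).
$$

Now take any $F$ and apply Lemma 4 with $t_0=0$, where $m>\ln(1/\eta)/\eta$. If the resulting $\tau$ is below $a$, take a further box that is not exceptional. By (2), its demand is at most $2\eta+\gamma/(1-a)$. If $\tau\ge a$, then
$$
d_2\le\Pr(W<a)+\Pr(w_2\ge a)\le\eta+\rho .
$$
In either case, place a unit commission on the box in question and zero on the others. For small $\eta$ and then large $m$, every $F$ earns less than the share $\gamma+\varepsilon$ for one of these commission vectors. ∎

## Appendix B: Proofs of Theorems 2 and 3

**Lemma 5.** *Let $Q=\sup_{t\in[\rho a,a]}B(t)\Phi_t(s)$. Then $R^*(s)\le(2+2\sqrt\delta)\,Q$.*

*Proof.* On $[0,\rho a]$, the function $\Phi_t(s)$ is constant and $B$ is nondecreasing. Hence $B(t)\Phi_t(s)\le Q$ on all of $[0,a]$. Put $q=1+\sqrt\delta$ and $h=1-\sqrt\delta$. Assumption 1 says that $qh\ge a$, so Lemma 2 gives
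$$
\Phi_h(s)\le q\,\Phi_{qh}(s)\le q\,\Phi_a(s)\le qQ. \tag{7}
$$
Fix any $F$ and any optimal strategy.

*Step 1: weights with mean at most one.* Call box $j$ *low* if $qw_j<a_j$ and *high* otherwise. Define
$$
L_j=\begin{cases}1/\beta_j(w_j)&\text{if }j\text{ is low},\\ (1-w_j/h)^+&\text{if }j\text{ is high}.\end{cases}
$$
We claim that $\mathbb EL_j\le1$. If $j$ is low, then $w_j<z_j$, so $w_j=y_j$ and $L_j=(1-y_j)/(1-\mu_j)$. The variable $(1-y_j)/(1-\mu_j)$ has mean one and is at least $1-y_j$. It therefore suffices to show that
$$
\mathbb E[(1-w_j/h)^+;\,j\text{ high}]\le\mathbb E[1-y_j;\,j\text{ high}]. \tag{8}
$$
If $z_j\ge h$, this holds pointwise, because $w_j<h$ implies $w_j=y_j$.

If $z_j<h$, let $\omega=\mathbb E[w_j;\,j\text{ high}]$. Then $\mathbb E[y_j;\,j\text{ high}]=\omega+c_j$, so (8) is equivalent to $c_j\le(1/h-1)\omega$. Low outcomes contribute at most $a_j/q$ to $\mathbb Ew_j=a_j$. Hence
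$$
\Bigl(\frac1h-1\Bigr)\omega\ge\frac{\sqrt\delta}{h}\cdot\frac{\sqrt\delta}{q}\,a_j=\frac{\delta}{1-\delta}\,a_j\ge c_j,
$$
where the last step uses $c_j\le\delta\mu_j$.

*Step 2: a random floor.* Label the boxes so that $a_1\ge\dots\ge a_n$, and put $a_{n+1}=0$. This order need not be Pandora's search order. Define
$$
J=\min\Bigl\{j\ge1:q\max_{i\le j}w_i\ge a_{j+1}\Bigr\},\qquad \tau=\min\Bigl\{a_J,\ q\max_{i\le J}w_i\Bigr\}.
$$
Let $\chi=1$ if box $J$ is low, and $\chi=(1-w_J/h)^+$ if it is high.

Since $a_{J+1}\le\tau\le a_J$, we have $\beta_i(\tau)=1$ for $i>J$. Each box $i<J$ has $qw_i<a_J$, so it is low and $w_i\le\tau$. If box $J$ is low, then $w_J\le\tau$ as well. If it is high, then $\tau=a_J$ and $\beta_J(\tau)=1$. In both cases, monotonicity of the $\beta_i$ gives $\chi/B(\tau)\le\prod_{i\le J}L_i$.

By Step 1 and independence, the products $\prod_{i\le j}L_i$ form a nonnegative supermartingale. As $J$ is a bounded stopping time,
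$$
\mathbb E[\chi/B(\tau)]\le1. \tag{9}
$$

*Step 3: splitting demand.* Fix a nonempty $T$, and let $A$ be the event that Pandora chooses a box in $T$. On $A$ we have $W_T\ge w_J$ and $W_T\ge\tau/q$. Since $1-\chi\le\min\{1,w_J/h\}$, Lemma 2 gives
$$
\mathbb E[(1-\chi)\mathbf 1_A]\le\mathbb E\min\{1,W_T/h\}\le f_h(T).
$$

Next condition on $(J,w_1,\dots,w_J)$, which determines $\chi$ and $\tau$. If $T$ contains some $i\le J$, then $a_i\ge\tau$ and $f_\tau(T)=1$. Otherwise $W_T$ retains its unconditional distribution, and the conditional probability of $\{W_T\ge\tau/q\}$ is at most $f_{\tau/q}(T)\le qf_\tau(T)$. In both cases, the conditional probability of $A$ is at most $qf_\tau(T)$. Therefore
$$
d(T)\le q\,\mathbb E[\chi f_\tau(T)]+f_h(T).
$$
Integrating over the sets $T_\sigma$ and using (7) and (9),
$$
s\cdot d\le q\,\mathbb E[\chi\,\Phi_\tau(s)]+\Phi_h(s)\le qQ\,\mathbb E[\chi/B(\tau)]+qQ\le2qQ. \qquad∎
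$$

*Proof of Theorem 2.* Put $g=\rho^{1/(2k)}$.

*The guarantee.* Cover $[\rho a,a]$ by the $k$ intervals $[g^2t,t]$ with $t=a,g^2a,\dots,g^{2k-2}a$. In each interval, let $\tau^*$ maximize $B(\tau)/\tau$ subject to $B(\tau)\ge gB(t)$, and put $F^{\tau^*}$ in the menu. Every $\tau$ in that interval satisfies
$$
B(\tau^*)\ge gB(\tau)\qquad\text{and}\qquad B(\tau^*)/\tau^*\ge gB(\tau)/\tau .
$$
The first inequality follows from monotonicity of $B$. The second is immediate if $B(\tau)\ge gB(t)$. Otherwise it follows from
$$
\frac{B(\tau)}\tau\le\frac{gB(t)}{g^2t}\le\frac{B(\tau^*)}{g\tau^*}.
$$
By Lemma 2, $\Phi_{\tau^*}(s)\ge\min\{1,\tau/\tau^*\}\Phi_\tau(s)$. Hence $B(\tau^*)\Phi_{\tau^*}(s)\ge gB(\tau)\Phi_\tau(s)$. Lemmas 3 and 5 complete the argument.

*The converse.* For large $m$, set $a=m^{-2}$ and $\mu=1-g^{1/m}$. There are $k+1$ classes $j=0,\dots,k$ of $m$ boxes each. A box in class $j$ has prior $\mu$ and $a_i=g^{2j}a$. For large $m$ we have $a<\mu\le\rho$, so costs are positive and Assumption 1 holds.

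If exactly $l$ classes have $a_i>t$, then
$$
g^l\le B(t)\le\lambda g^l,\qquad\text{where }\lambda=(1-a)^{-(k+1)m}\to1\text{ as }m\to\infty.
$$
By Lemma 3, any given box in class $j$ can be given demand at least $B(g^{2j}a)\ge g^j$.

For a structure $F$, take $\tau$ from Lemma 4 with $t_0=0$, and let $l=l(F)$ be the number of classes with $a_i>\tau$. Consider a box that is not exceptional and lies in a class $j\ne l$. If $j<l$, then (2) gives $d_i\le2\eta+\lambda g^l$. If $j>l$, then $\tau\ge g^{2l}a$, and (2) gives $d_i\le2\eta+\lambda g^{2j-l}$. In both cases,
$$
d_i\le2\eta+\lambda g^{j+1}.
$$

Given a menu of $k$ structures, some class $j$ differs from $l(F)$ for every member $F$. If $m>k\ln(1/\eta)/\eta$, this class contains a box that is exceptional for no member. For a unit commission on that box, the menu earns a share of at most $2\eta g^{-k}+\lambda g$. This is below $g+\varepsilon$ for small $\eta$ and then large $m$. ∎

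*Proof of Theorem 3.* Choose $b\in(0,1/4)$ such that
$$
\frac b{1-b}+\frac1{2(1-b)^2}<\frac12+\varepsilon. \tag{10}
$$
Put $\eta=b^2$, $\ell=\lceil4\ln(1/\eta)/\eta\rceil$ and $m=\lfloor(n-1)/\ell\rfloor$. One strong box has prior $1-b$, and $n-1$ weak boxes have prior $b/m$. Every box has cost $c_i=\delta\mu_i$. All full-information reservation values equal $1-\delta$, so Assumption 1 holds. Moreover, $\rho\ge b/m\ge b\ell/n\ge1/n$.

Let the commissions be the indicator of a set $T$ of $m$ weak boxes.

*Step 1: a tailored design.* Fully disclose the strong box and all but one box of $T$, and give no information about the rest. Pandora can open the disclosed boxes of $T$ and then the strong box. If all show zero, she can open and choose the remaining box of $T$. Thus
$$
R^*(s)\ge1-(1-b)(1-b/m)^{m-1}\ge2b(1-b)
$$
for large $m$, because $1-(1-b)e^{-b}\ge2b-\tfrac32b^2$.

*Step 2: an arbitrary design.* Apply Lemma 4 to $F$ with $t_0=(1-\delta)b=a(T)$. The resulting $\tau$ and $e_i$ do not depend on $T$. By Markov's inequality, each weak box has $e_i\le a_i/t_0=1/m$.

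Here $a=(1-\delta)(1-b)\le1-t_0$. If $t_0\le\tau<a$, then
$$
B(\tau)\frac{t_0}\tau=\frac{b\,t_0}{\tau(1-\tau)}\le\frac b{1-t_0}\le\frac b{1-b}.
$$
If $\tau\ge a$, then $B(\tau)t_0/\tau\le t_0/a=b/(1-b)$. Writing $e(T)=\sum_{i\in T}e_i$, we conclude that
$$
R_F(s)\le\eta+e(T)+\frac b{1-b}.
$$

*Step 3: a random paying set.* Fix $m$ disjoint groups of $\ell$ weak boxes. Form $T$ by drawing one box uniformly from each group, independently. Since $\exp(x)\le1+2x$ on $[0,1]$,
$$
\mathbb E\exp\bigl(m\,e(T)\bigr)\le\exp\Bigl(\frac{2m}\ell\sum_ie_i\Bigr)\le\exp(m\eta/2).
$$
Hence $\Pr(e(T)\ge\eta)\le\exp(-m\eta/2)$ for each $F$.

If a menu has fewer than $\exp(m\eta/2)$ members, some $T$ therefore has $e(T)<\eta$ for all of them. By Steps 1 and 2, the menu's share of optimal revenue for this $T$ is at most the left side of (10). This proves the lower bound with $\kappa=\eta/(4\ell)$.

Finally, let $\delta\le\varepsilon^2$ and $k=\lceil(\ln n)/(2\varepsilon)\rceil$. Theorem 2 gives a guarantee of at least $e^{-\varepsilon}/(2+2\varepsilon)\ge1/2-\varepsilon$. ∎

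## Appendix C: Proofs of Propositions 1 and 2

*Proof of Proposition 1.* (i) Every nonempty $T$ has $f_a(T)\ge\rho$. Lemma 3 therefore gives $R_{F^a}(s)\ge\rho\max_is_i\ge\rho R^*(s)$.

For the example, take $a_1=a_2=a$, $a_3=\rho a$ and $\mu_i=2a_i$, with $a$ small and a unit commission on box 3. If $\mathbb EW=a$, then $w_1=w_2=W$ almost surely. Independence forces $W=a$, so $d_3\le\Pr(w_3\ge a)\le\rho$. On the other hand, $R^*(s)\ge B(\rho a)\ge(1-2a)^2$, which tends to one as $a\to0$.

(ii) It suffices to prove the claim with $1-2\varepsilon$ in place of $1-\varepsilon$, for $\varepsilon<1/2$. Choose $\Lambda$ large and then $m$ large. Take $m$ strong boxes with prior $\Lambda/m$, and one weak box, labeled $0$, with prior $e^{-\Lambda}/(8m)$. Let $c_i=\varepsilon\mu_i/2$ for all boxes, and put a unit commission on box $0$. The no-information payoff is at most $\Lambda/m\le\varepsilon$. By Lemma 3,
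$$
R^*(s)\ge(1-\Lambda/m)^m\ge e^{-\Lambda}/2 .
$$

Under any $F$, we have $d_0\le\Pr(W\le1/m)+ma_0$. If $R_F(s)\ge R^*(s)/2$, it follows that $\Pr(W\le1/m)\ge e^{-\Lambda}/8$. Hence $\sum_j\Pr(w_j>1/m)\le\Lambda+3$. Each strong box satisfies
$$
w_j\le\frac1m+(1-\varepsilon)\mathbf 1\{w_j>1/m\}+\varepsilon\mathbf 1\{w_j>1-\varepsilon\}.
$$
The means of these $m$ variables sum to $(1-\varepsilon/2)\Lambda$. Taking expectations and summing gives $\sum_j\Pr(w_j>1-\varepsilon)\ge\Lambda/2-4/\varepsilon$. Therefore
$$
\mathbb EW\ge(1-\varepsilon)\bigl(1-e^{4/\varepsilon-\Lambda/2}\bigr)\ge1-2\varepsilon
$$
for large $\Lambda$. ∎

*Proof of Proposition 2.* (i) We prove the "only if" part. Let $a_1=a>a_i$, and suppose that $F$ induces all feasible pairs. Under $F^a$ it is possible to have $v_i=1$, and under no information it is possible to have $d_1=1$. Each must therefore be possible under $F$.

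The first implies that $w_1\le z_i$ almost surely. The second implies that $w_1\ge w_i$ almost surely. Since $\Pr(w_i=z_i)>0$, independence then gives $w_1\ge z_i$. Thus $w_1$ is constant and equals $a$.

Consequently, box $i$ is chosen only if it is opened and $w_i\ge a$. These two events are independent, so every pair induced by $F$ has $d_i\le(a_i/a)v_i$. But $F^{a_i}$ induces a pair with $d_i=v_i=B(a_i)>0$, a contradiction.

(ii) Let $V$ be the maximum of $r\cdot v$ over feasible search behaviors. By Theorem A.1 of SS, it is attained at a vector of the form $\bar v_{\pi(i)}=\prod_{j<i}p_{\pi(j)}$, where $\pi$ is an order and $p_j=1-c_j/(1-a)$.

The menu member from the top interval has $B(\tau)\ge g=\rho^{1/(2k)}$. Once its floor is reached, let Pandora open the remaining boxes in the order $\pi$ until she sees a $1$. She continues after box $j$ with probability $1-c_j/(1-\tau)\ge p_j$. This gives $v\ge g\bar v$. Together with Theorem 2, the menu therefore earns at least
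$$
g\max\Bigl\{V,\ \frac{R^*(s)}{2+2\sqrt\delta}\Bigr\}\ge\frac{g\,(V+R^*(s))}{3+2\sqrt\delta}.
$$
No feasible pair earns more than $V+R^*(s)$. ∎

## Appendix D: Proof of Theorem 4

*Proof of (i).* Under $F^a$, let Pandora open box 1, choose it if $y_1=1$, and otherwise open and choose box 2. The induced pair tends to $(v^\circ,d^\circ)$ as $\eta\downarrow0$ and equals it at $\eta=0$. At $\eta=0$, both effective values are constant and equal, so zero prices form an equilibrium.

Now let $\eta>0$ and $\varepsilon=10^{-4}$. Suppose that an equilibrium under some $F$ has $v_1\ge1-\varepsilon$ and $d_1,d_2\le1/2+\varepsilon$.

Let $D_i(t)$ and $V_i(t)$ be the probabilities that box $i$ is chosen and opened when seller $i$ posts $t$. Let $\Pi_i$ be its equilibrium profit. Then $tD_i(t)\le\Pi_i$ for all $t\ge0$, with equality at almost every posted price. In particular, $t_i\ge\Pi_i$ almost surely.

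Call the event $y_i>z_i$ a *hit*. Pandora stops at an opened box with a hit and chooses it. In this market,
$$
\Pr(y_i>z_i)\ge\frac{c_i}{1-z_i}\ge\frac{c_i}{1-a_i}\ge\frac12 .
$$

*Step 1: profits are positive and comparable.* Suppose that $\Pi_i>0$. Let $j$ be the other seller and put $h=\Pi_i/2$. By posting $h$, seller $j$ sells whenever $w_j-h>w_i-t_i$. This event therefore has probability at most $\Pi_j/h$. On its complement, seller $i$ sells if it cuts its price by any $h'\in(h,\Pi_i)$. Hence
$$
\mathbb ED_i(t_i-h')\ge1-\Pi_j/h .
$$
Optimality gives $t_iD_i(t_i-h')\le\Pi_i+h'$. Since $1/t_i=D_i(t_i)/\Pi_i$ almost surely, we obtain $\mathbb ED_i(t_i-h')\le d_i(1+h'/\Pi_i)$. Letting $h'\downarrow h$ yields $1-2\Pi_j/\Pi_i\le\tfrac32d_i$, and so $\Pi_j\ge\Pi_i/9$.

Because $a_2>a_1$, we have $\Pr(w_2>w_1)>0$. Seller 2 thus earns a positive profit at a sufficiently small positive price. Applying the preceding bound in both directions gives
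$$
0<\Pi_1\le9\Pi_2. \tag{11}
$$

*Step 2: locating the prices.* The variable $D_1(t_1)-V_1(t_1)/2$ is nonnegative and has mean at most $3\varepsilon/2$. With probability at least $1/2$, it is at most $3\varepsilon$. In that event $D_1(t_1)\le1/2+3\varepsilon$, and hence
$$
t_1\ge2\Pi_1(1-6\varepsilon). \tag{12}
$$

Let $\Delta=z_1-z_2$ and $\hat t=2\Pi_1(1+10\varepsilon)$. At price $\hat t$, seller 1 sells whenever $t_2+\Delta>\hat t$ and box 1 has a hit. As this deviation is not profitable,
$$
\Pr(t_2+\Delta\le\hat t)\ge\frac{10\varepsilon}{1+10\varepsilon}>8\varepsilon .
$$
Since $v_1\ge1-\varepsilon$, box 2 is opened first with probability at most $2\varepsilon$. Seller 2 therefore has a best response $t$ with $t+\Delta\le\hat t$ at which box 2 is opened first with probability at most $1/4$.

*Step 3: undercutting.* Let $\theta=34\varepsilon\Pi_1$. By (11), $\theta<\Pi_2\le t$. Whenever (12) holds,
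$$
t-\theta+\Delta\le2\Pi_1(1-7\varepsilon)<t_1,
$$
so box 2 is opened first at price $t-\theta$. With probability at least $1/4$, (12) holds and box 1 is opened first at price $t$. Independently of this event, both boxes have hits with probability at least $1/4$. In that case, the price cut moves the sale to seller 2.

The cut loses no sales, because a weakly highest net effective value becomes strictly highest. Thus $D_2(t-\theta)\ge D_2(t)+1/16$. Optimality of $t$ gives
$$
\Pi_2\ge(t-\theta)D_2(t-\theta)\ge\Pi_2+t/16-\theta .
$$
It follows that $\Pi_2\le t\le16\theta=544\varepsilon\Pi_1\le4896\varepsilon\Pi_2<\Pi_2$, a contradiction. ∎

*Proof of (ii).* Fix $b\in[\max\{\rho_0,1/2\},1)$ and a small $\eta\in(0,1-b)$. Every box has cost $\eta^2$. Box 1 has prior $1-\eta^2$, and $n-1\ge2$ fringe boxes have prior $b+\eta^2$. Then $a=1-2\eta^2$, $\rho\ge b$ and $\delta\le2\eta^2$, so Assumption 1 holds.

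Without prices, Pandora's payoff is at least $a$ and her reward is at most one. Hence $\eta^2\sum_iv_i\le1-a$, that is, $\sum_iv_i\le2$.

With prices, let $y_1=1-\eta$ with probability $\eta$, and $y_1=1$ otherwise. Then $z_1=1-\eta^2/(1-\eta)$. Let each fringe box show $1$ with probability $\eta^2/(1-b)$ and $b$ otherwise, so that its effective value is always $b$. Seller 1 posts $z_1-b$, and the fringe sellers post zero. All net reservation values equal $b$. Pandora opens box 1 first and continues until she sees a $1$ or has opened every box.

A fringe seller who raises its price never sells. Seller 1 earns
$$
(1-\eta)(z_1-b)=(1-\eta)(1-b)-\eta^2 .
$$
A higher price yields no sales. A lower price raises demand only if it is at most $1-\eta-b$, which is less than the profit above because $\eta<b$. The prices therefore form an equilibrium.

As $n\to\infty$, the expected number of inspections tends to $1+(1-b)/\eta$. This exceeds $L$ for small $\eta$. ∎
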